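# Mumford–Shah and Potts limits of regularizations based on nonlinear isotropic diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization by nonlinear isotropic diffusion (NID) penalizes a non-convex function of the Gaussian-smoothed gradient. We determine its limit as the width $\sigma$ of the Gaussian tends to zero. The images are supported in a bounded convex set. The penalty is nondecreasing, quadratic for small gradients, and bounded or logarithmic for large ones, which covers both Perona–Malik models. Under a scaling that gives edges a finite cost, the penalty $\Gamma$-converges to the Mumford–Shah functional or, for lower thresholds, to the Potts functional. We compute the surface tension exactly by solving an obstacle problem for subharmonic functions.

For any bounded linear forward operator and a fixed $L_2$ Tikhonov term, global minimizers converge strongly in $L_2$ along subsequences. If the limit has an edge, their supremum norm grows at least like $\sigma^{-1/2+o(1)}$. Additional terms tuned to prescribed edge magnitudes, with slightly larger or equal widths and weights of order $1/\sigma$, leave no trace in the limit.

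## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, and let $\mathscr A:L_2(\Omega)\to\mathcal Y$ be a bounded linear operator into a Hilbert space. The main example is the Radon transform of computerized tomography (CT). To recover a piecewise smooth image $f$ from data $g\approx\mathscr Af$, Hahn, Rigaud and Schmähl [1] minimize
$$\frac12\|\mathscr Af-g\|_{\mathcal Y}^2+\sum_k\gamma_k\int p_k(|\nabla_{\sigma_k}f|^2)\,dx+\frac\alpha2\|f\|_{L_2}^2,\qquad\nabla_\sigma f:=\nabla G_\sigma*f .$$
Here $G_\sigma$ is the centred Gaussian density with covariance $\sigma^2I$. The functions $p_k$ are of Perona–Malik type [2], with thresholds adapted to the expected magnitudes of the edges. Smoothing the gradient was proposed by Catté, Lions, Morel and Coll [3] and put in variational form by Scherzer and Weickert [4].

Well-posedness for fixed widths is proved in [1]. It does not tell us which images the penalty prefers, or what an edge costs. The width is an auxiliary parameter, meant to be small, so these are questions about the limit $\sigma\to0$.

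### 1.1 Regularized diffusion meets free discontinuities

The Perona–Malik model has long been compared with the Mumford–Shah functional [5, 6], which is itself used in CT [7]. Rigorous limits are known for several other regularizations.

- Finite differences lead to anisotropic Mumford–Shah functionals (Chambolle [8], Morini and Negri [9]).
- Nonlocal averages lead to the isotropic functional (Braides and Dal Maso [10], Gobbino [11]; see [12] for a recent general theory). There the square or the potential is applied *before* averaging.
- Adding derivatives of order $k$ produces a cost proportional to $|f^+-f^-|^{1/k}$. See [13, 14] for $k=2$ and Braides and Fonseca [15] for general $k$.

To our knowledge, the limit has not been identified for the Gaussian regularization. In this case the penalty controls no derivative of $f$ and need not decrease under truncation. An image can oscillate strongly near an edge and thereby undo part of the smoothing. We show that this is what minimizers do, and we calculate exactly how much they gain.

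### 1.2 Our main results

Images are extended by zero outside $\Omega$. We integrate the penalty over $\mathbb R^d$, so that a jump on $\partial\Omega$ counts as an edge. Put $L=\log(1/\sigma)$ and consider
$$\mathscr R_\sigma(f)=\gamma_\sigma\int_{\mathbb R^d}p\Big(\frac{|\nabla_\sigma f|^2}{\lambda_\sigma^2}\Big)dx+\sum_{k=1}^K\frac1{\sigma_k}\int_{\mathbb R^d}p_k\big(\sigma_k^2|\nabla_{\sigma_k}f|^2\big)\,dx .\tag{1}$$
The following assumptions are in force throughout.

- **(H1)** $p:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $p(s)/s\to1$ as $s\to0$. For $j=0$ or $j=1$, we have $p(s^2)/(\log s)^j\to c_p\in(0,\infty)$ as $s\to\infty$.
- **(H2)** As $\sigma\to0$, for some real $b$,
$$\gamma_\sigma\sigma L^{j+1/2}\to\beta\in(0,\infty),\qquad\gamma_\sigma/\lambda_\sigma^2\to\mu\in(0,\infty],\qquad\lambda_\sigma=\sigma^{b-1+o(1)} .$$
- **(H3)** $K\ge0$, and $\sigma_k=\vartheta_k\sigma$ with fixed $\vartheta_k\ge1$. The $p_k$ are continuous and $0\le p_k(s)\le Cs$.

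The function $p$ may combine many thresholds and alternate between forward and backward diffusion. Assumption (H2) implies $b\ge\frac12$, with equality if $\mu<\infty$. Thresholds independent of $\sigma$ correspond to $b=1$ and $\mu=\infty$.

The sum in (1) expresses the edge prior of [1]. It charges a sharp flat edge of magnitude $s$ the amount $\sum_k\int_{\mathbb R}p_k(s^2G_1(t)^2)\,dt$ per unit area, which one can shape by choosing the $p_k$.

Let $GSBV$ be the space of functions whose truncations are special functions of bounded variation, and let $J_f$ be the jump set [16]. Set
$$MS_{\mu,\tau}(f)=\mu\int_{\mathbb R^d}|\nabla f|^2dx+\tau\,\mathcal H^{d-1}(J_f)\qquad\text{for }f\in GSBV(\mathbb R^d),$$
and $MS_{\mu,\tau}=\infty$ otherwise. For $\mu=\infty$ we use $\infty\cdot0=0$. This forces $\nabla f=0$ and gives the Potts functional.

For $0<b<M$, let $R=\sqrt{2M}$ and define $\kappa\in(0,R)$ by
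$$b=\frac2\pi\int_0^\kappa\sqrt{R^2-t^2}\,dt .\tag{2}$$
The surface tensions are
$$\tau_0(M,b)=\frac{4\kappa}\pi,\qquad\tau_1(M,b)=\frac2\pi\int_0^\kappa\Big(Rt+(R^2-t^2)\operatorname{artanh}\frac tR\Big)dt .\tag{3}$$

**Theorem 1.1.** *Assume (H1)–(H3). Let $2\le q<\infty$ and $\tau=\beta c_p\,\tau_j(b+\frac1q,b)$. Along every sequence $\sigma\to0$:*

1) *If $f_\sigma\rightharpoonup f$ in $L_q(\Omega)$, then $\liminf\mathscr R_\sigma(f_\sigma)\ge MS_{\mu,\tau}(f)$.*
2) *For every $f\in L_q(\Omega)$ there are $f_\sigma\to f$ in $L_q(\Omega)$ with $\mathscr R_\sigma(f_\sigma)\to MS_{\mu,\tau}(f)$.*

The limit is isotropic and does not see the magnitude of an edge. It retains only the slope of $p$ at zero and the constant $c_p$, and nothing of the $p_k$. It does depend on $q$. Thus the Tikhonov term, which [1] introduces for coercivity, also fixes the price of an edge.

Fix $\alpha>0$, let $g_\sigma\to g$ in $\mathcal Y$, and put $\tau=\beta c_p\tau_j(b+\frac12,b)$. Define
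$$\begin{aligned}\mathscr T_\sigma(f)&=\tfrac12\|\mathscr Af-g_\sigma\|^2_{\mathcal Y}+\mathscr R_\sigma(f)+\tfrac\alpha2\|f\|_{L_2}^2,\\ \mathscr T_0(f)&=\tfrac12\|\mathscr Af-g\|^2_{\mathcal Y}+MS_{\mu,\tau}(f)+\tfrac\alpha2\|f\|_{L_2}^2 .\end{aligned}$$

**Theorem 1.2.** *Assume (H1)–(H3). Each $\mathscr T_\sigma$ has a minimizer. Suppose $\mathscr T_\sigma(f_\sigma)\le\min\mathscr T_\sigma+o(1)$ as $\sigma\to0$.*

1) *We have $\min\mathscr T_\sigma\to\min\mathscr T_0$. Every sequence $\sigma\to0$ has a subsequence along which $f_\sigma$ converges strongly in $L_2(\Omega)$ to a minimizer $f$ of $\mathscr T_0$.*
2) *If $\mathcal H^{d-1}(J_f)>0$, then along this subsequence*
$$\|f_\sigma\|_{L_q}\ge\sigma^{\frac1q-\frac12+o(1)}\qquad\text{for every }2<q\le\infty .$$

Section 2 states the extremal problem behind (3), which is the main new ingredient. Sections 3 and 4 prove the two parts of Theorem 1.1, within the usual framework of slicing and density [17]. Section 5 proves Theorem 1.2 and discusses the CT models of [1]. The complex analysis is carried out in the appendices.

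## 2 The cost of an edge

A one-dimensional Gaussian convolution is an entire function, and its growth in the imaginary direction is at most $e^{y^2/2\sigma^2}$. On the length scale
$$w:=\sigma\sqrt L ,$$
its logarithm divided by $L$ is therefore a subharmonic function lying below a parabola.

Let $\mathcal S_M$ be the set of continuous subharmonic functions $V:\mathbb C\to[0,\infty)$ such that
$$V(x+iy)\le M+\frac{y^2}2$$
and $V|_{\mathbb R}$ has compact support. Write $I_0(V)$ for the Lebesgue measure of this support, and $I_1(V)=\int_{\mathbb R}V\,dx$.

**Theorem 2.1.** *Let $0<b<M$.*

1) *There is $U=U_{M,b}\in\mathcal S_M$, even in $x$ and in $y$, with $U(0)=b$ and $I_j(U)=\tau_j(M,b)$ for $j=0,1$. Its support on $\mathbb R$ is $[-\ell,\ell]$, where $\ell=\tau_0/2$. Outside any neighbourhood of $\pm\ell$ it is locally Lipschitz, with $|\nabla U|\le C(1+|y|)$.*
2) *Every $V\in\mathcal S_M$ with $\max_{\mathbb R}V\ge b$ satisfies $I_j(V)\ge\tau_j(M,b)$ for $j=0,1$.*
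3) *Both $\tau_j$ are continuous in $(M,b)$ and strictly decreasing in $M$.*

*Proof.* See Appendix A. ∎

The case $j=0$ is an inequality of Remez type; see [18] for the sharp inequality for trigonometric polynomials. Our proof composes $U$ with a rational function of the kind used by Boole and Loomis [19]. The case $j=1$ is a balayage argument.

## 3 Compactness and lower bound for the NID regularizer

We begin on the line. For $I\subset\mathbb R$, let
$$\mathscr E_\sigma(v;I)=\gamma_\sigma\int_Ip(|v'|^2/\lambda_\sigma^2)\,dt .$$

**Lemma 3.1.** *Fix $q\in[2,\infty)$, $a>0$, $C_0>0$ and $0<\varepsilon<1/6$. Put $M=a+b$, $\rho=w\sqrt{M/\varepsilon}$ and*
$$\tau_\varepsilon=(1-\varepsilon)(1+4\varepsilon)^{-1/2}\beta c_p\,\tau_j(M,b-3\varepsilon).$$
*For all sufficiently small $\sigma$, the following holds for every $v=G_\sigma*u$ on $\mathbb R$, with $u$ real, such that*
$$\mathscr E_\sigma(v;\mathbb R)+\sigma^{aq-1}\|u\|_{L_q}^q\le C_0 .\tag{4}$$
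*There are a partition $\mathbb R=A_1\cup A_2\cup A_3$ and points $t_1,\dots,t_N$ with*
$$\int_{A_2}|v'|\le\sigma^{\varepsilon/2},\qquad A_3\subset\bigcup_i[t_i-3\rho,t_i+3\rho],$$
*and, for every open set $I$,*
$$\mathscr E_\sigma(v;I)\ge(1-\varepsilon)\frac{\gamma_\sigma}{\lambda_\sigma^2}\int_{A_1\cap I}|v'|^2+\tau_\varepsilon\,\#\{i:[t_i-\rho,t_i+\rho]\subset I\}.\tag{5}$$

*Proof.* Choose $\delta\in(0,1)$ such that $p(s)\ge(1-\varepsilon)s$ for $s\le\delta^2$. Let
$$A_1=\{|v'|\le\delta\lambda_\sigma\},\qquad A_3=\{|v'|\ge\sigma^{-1+\varepsilon}\},$$
and let $A_2$ be the rest. Then $|A_2|\le C_0/(\gamma_\sigma p(\delta^2))=O(\sigma L^{3/2})$, which gives the bound on $\int_{A_2}|v'|$.

By Hölder's inequality and (4), the entire function $v'$ satisfies
$$|v'(x+iy)|\le C\sigma^{-1-a}\Big(1+\frac{|y|}\sigma\Big)e^{y^2/2\sigma^2}.$$
Take $t_0\in A_3$, put $\Lambda=\lambda_\sigma\sigma^{-\varepsilon}$, and define
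$$V(z)=\Big(\frac1L\log\frac{|v'(t_0+wz)|}\Lambda-\varepsilon\operatorname{Re}z^2\Big)_+ .$$
This function is continuous and subharmonic. We have $L^{-1}\log\Lambda=1-b+\varepsilon+o(1)$ and $L^{-1}\log(1+\sqrt L|y|)\le|y|/\sqrt L$. Hence, for small $\sigma$,
$$V(x+iy)\le\big(M+(\tfrac12+2\varepsilon)y^2-\varepsilon x^2\big)_+,\qquad V(0)\ge b-3\varepsilon .$$
So $V(z/\sqrt{1+4\varepsilon})$ belongs to $\mathcal S_M$, and Theorem 2.1 gives
$$I_j(V)\ge(1+4\varepsilon)^{-1/2}\tau_j(M,b-3\varepsilon).$$

On the support of $V|_{\mathbb R}$ we have $|wx|\le\rho$ and $|v'(t_0+wx)|\ge\lambda_\sigma\sigma^{-\varepsilon}e^{LV(x)}$. There the integrand $p(|v'|^2/\lambda_\sigma^2)$ is at least $(c_p-o(1))(LV)^j$, where $0^0=1$. Since $\gamma_\sigma wL^j\to\beta$, we obtain
$$\mathscr E_\sigma\big(v;[t_0-\rho,t_0+\rho]\setminus A_1\big)\ge\tau_\varepsilon .$$

Every $3\rho$-separated subset of $A_3$ is therefore finite. Let $\{t_i\}$ be a maximal one. The intervals $[t_i-\rho,t_i+\rho]$ are disjoint, and adding the contribution of $A_1$ proves (5). ∎

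**Proposition 3.2.** *Let $\sigma_n\to0$ and $f_n\rightharpoonup f$ in $L_2(\Omega)$. Suppose $\sup_n\sigma_n^{aq-1}\|f_n\|_{L_q}^q<\infty$ for some $q\in[2,\infty)$ and $a>0$. Then*
$$\liminf_n\mathscr R_{\sigma_n}(f_n)\ge MS_{\mu,\tau}(f),\qquad\tau=\beta c_p\,\tau_j(a+b,b).$$

*Proof.* We discard the nonnegative sum in (1) and may assume that the energies are bounded. Write $\mathscr R_n(O)$ for the first term of (1), evaluated at $f_n$ and integrated over an open set $O$. The functions $v_n=G_{\sigma_n}*f_n$ converge weakly to $f$ in $L_2(\mathbb R^d)$.

Fix a unit vector $e$. For $y\in e^\perp$ put $v_{n,y}(t)=v_n(y+te)$ and $O_y=\{t:y+te\in O\}$. The Gaussian factorizes, so $v_{n,y}=G_{\sigma_n}*u_{n,y}$, where $u_{n,y}$ is the slice of $f_n$ after smoothing in the directions $e^\perp$. Let $B_n(y)$ be the left side of (4) for this slice. Young's inequality and the monotonicity of $p$ give
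$$\int B_n(y)\,dy\le C,\qquad\int\mathscr E_{\sigma_n}(v_{n,y};O_y)\,dy\le\mathscr R_n(O).\tag{6}$$

*Step 1: compactness.* The set $\{B_n>C_0\}$ has measure at most $C/C_0$. On every other line, Lemma 3.1 applies and $N\le C_0/\tau_\varepsilon$. For $0<s\le1$ it yields
$$|v_{n,y}(t+s)-v_{n,y}(t)|\le C'\sqrt s+\sigma_n^{\varepsilon/2}$$
for all $t$ outside a set of measure $N(s+6\rho)$. Here $C'$ depends on $C_0$ but not on $n$ or $y$. For every ball $O$ it follows that
$$\int_O|\arctan v_n(x+se)-\arctan v_n(x)|\,dx\le\frac{C(O)}{C_0}+C(O,C_0)\big(\sqrt s+o(1)\big),$$
uniformly in $s$. Since $C_0$ is arbitrary, the Kolmogorov–Riesz criterion shows that $(\arctan v_n)$ is precompact in $L_{1,\rm loc}$. As $(v_n)$ is bounded in $L_2$, we conclude that $v_n\to f$ in $L_{1,\rm loc}$.

*Step 2: one line.* Suppose that $v_{n,y}\to f_y$ in $L_{1,\rm loc}$ and that $B_n(y)$ is bounded. Along a subsequence:

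- the number $N$ is constant and the points $t_i$ converge in $[-\infty,\infty]$;
- $v_{n,y}'1_{A_1}$ converges weakly in $L_2$, to zero if $\mu=\infty$;
- $v_{n,y}'1_{A_2}\to0$ in $L_1$.

Thus $f_y$ is piecewise $H^1$, its derivative is this weak limit, and each of its jump points is a limit of points $t_i$. Passing to the limit in (5), and then letting $\varepsilon\to0$, gives
$$\liminf_n\mathscr E_{\sigma_n}(v_{n,y};I)\ge\mu\int_I|f_y'|^2+\tau\,\#(J_{f_y}\cap I)$$
for every open $I$.

*Step 3: integration.* Pass to a subsequence that realizes $\liminf\mathscr R_n(O)$ and along which almost every slice converges. Apply Fatou's lemma to $\mathscr E_{\sigma_n}(v_{n,y};O_y)+\delta B_n(y)$, use (6) and Step 2, and let $\delta\to0$. This gives
$$\liminf_n\mathscr R_n(O)\ge\int_{e^\perp}\Big(\mu\int_{O_y}|f_y'|^2+\tau\,\#(J_{f_y}\cap O_y)\Big)dy .$$

We now use the slicing theorem [17, Theorem 4.1]. Finiteness of the right side for $O=\mathbb R^d$ and every $e$ implies that $f\in GSBV$, and the right side then equals
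$$\mu\int_O|\nabla f\cdot e|^2+\tau\int_{J_f\cap O}|\nu_f\cdot e|\,d\mathcal H^{d-1},$$
where $\nu_f$ is the normal to $J_f$.

The set function $O\mapsto\liminf\mathscr R_n(O)$ is superadditive on disjoint open sets. Such a function, if it dominates the integrals of countably many nonnegative densities, dominates the integral of their pointwise supremum [17, Proposition 1.16]. A countable dense set of directions $e$ completes the proof. ∎

The choice $a=1/q$ proves Theorem 1.1, part 1).

## 4 Construction of optimal edges

Let $a=1/q$ and $M=a+b$. Fix $0<\varepsilon<\min(a,\frac14)$, and put $\theta=\sqrt{1-4\varepsilon}$ and $U=U_{M,b+\varepsilon}$. Let $[-\ell,\ell]$ be the support of $U|_{\mathbb R}$. The next lemma realizes $U$ by an edge profile.

**Lemma 4.1.** *For small $\sigma$ there is $\eta_\sigma:\mathbb R\to\mathbb R$ such that*
$$\Psi_\sigma:=\big(G_\sigma*(1_{t>0}+\eta_\sigma)\big)'$$
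*is a probability density and*
$$|\eta_\sigma(t)|\le\sigma^{-a+\varepsilon/2}e^{-\varepsilon t^2/2\sigma^2},\tag{7}$$
$$\Psi_\sigma(t)\le\lambda_\sigma\sigma^{\varepsilon/2}e^{LU(\theta t/w)}e^{-\varepsilon t^2/2\sigma^2},\qquad\Psi_\sigma\le\sigma^{-1}L^{-1/4}.\tag{8}$$

*Proof.* See Appendix B. ∎

Call $f$ *polyhedral* if it has compact support in $\Omega$ and there are finitely many distinct hyperplanes $H_i$ such that $f$ is Lipschitz on each component of their complement. When $\mu=\infty$, we require $f$ to be constant on these components.

**Proposition 4.2.** *For polyhedral $f$ there are $f_\sigma\to f$ in $L_q(\Omega)$ with*
$$\limsup\mathscr R_\sigma(f_\sigma)\le\mu\int|\nabla f|^2+\beta c_p\theta^{-1}\tau_j(M,b+\varepsilon)\,\mathcal H^{d-1}(\overline{J_f}).$$

*Proof.* Let $\nu_i$ be a unit normal to $H_i$, and let $s_i$ be the jump of $f$ across $H_i$. Let $\Sigma$ be the union of the pairwise intersections of the $H_i$. The function $s_i$ is bounded, compactly supported in $\Omega$, and Lipschitz on each component of $H_i\setminus\Sigma$. In the $i$-th summand below, $(x',t)$ denotes the point $x'+t\nu_i$ with $x'\in H_i$. Define
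$$f_\sigma=1_\Omega\Big(f+\sum_is_i(x')\,\eta_\sigma(t)\Big).$$
By (7), $\|\eta_\sigma\|_{L_q}^q=O(\sigma^{q\varepsilon/2})$. Hence $f_\sigma\to f$ in $L_q$.

Call a function *negligible* if its $L_2$ and $L_\infty$ norms are $O(\sigma^N)$ for every $N$. By (7), the factor $1_\Omega$ changes $\nabla_\sigma f_\sigma$ only negligibly. Up to a negligible term,
$$\nabla_\sigma f_\sigma=G_\sigma*\nabla f+\sum_i\Big[(G_\sigma*s_i)(x')\Psi_\sigma(t)\nu_i+(G_\sigma*Ds_i)(x')(G_\sigma*\eta_\sigma)(t)\Big].\tag{9}$$
Here $\nabla f$ is the absolutely continuous part of the gradient, and $Ds_i$ is the distributional gradient within $H_i$.

The function $G_\sigma*\eta_\sigma$ is the difference of the distribution functions of $\Psi_\sigma$ and $G_\sigma$. It is therefore bounded by $1$ and negligible for $|t|>\sigma L$. It follows that $|\nabla_\sigma f_\sigma|\le C/\sigma$ everywhere, and that the $i$-th bracket in (9) is negligible outside
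$$N_i=\{\operatorname{dist}(x',\operatorname{supp}s_i)\le\sigma L,\ |t|\le\sigma L\}.$$

Let $\Sigma_\sigma=\{x\in\Omega:\operatorname{dist}(x,\Sigma)\le C_1\sigma L\}$, so that $|\Sigma_\sigma|=O(\sigma^2L^2)$. For $C_1$ large, the sets $N_i\setminus\Sigma_\sigma$ are disjoint, and on them the singular part of $Ds_i$ contributes negligibly. Outside $\Sigma_\sigma$ we thus have
$$\nabla_\sigma f_\sigma=e_\sigma+\sum_i1_{N_i}(G_\sigma*s_i)\Psi_\sigma\nu_i ,\tag{10}$$
where $e_\sigma$ is uniformly bounded and $e_\sigma-\nabla f\to0$ in $L_2$. If $\mu=\infty$, then $e_\sigma$ is negligible. If $\mu<\infty$, then $\lambda_\sigma\to\infty$. In both cases $\|e_\sigma\|_\infty=o(\lambda_\sigma)$.

We estimate the first term of (1) on three regions.

*Near $\Sigma$.* The contribution of $\Sigma_\sigma$ is $O(\gamma_\sigma\sigma^2L^3)=o(1)$.

*In the edges.* On $(N_i\setminus\Sigma_\sigma)\cap\{|t|\le\ell w/\theta\}$, equations (8) and (10) give $|\nabla_\sigma f_\sigma|\le\lambda_\sigma e^{LU(\theta t/w)}$ for small $\sigma$. By (H1), this region contributes at most
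$$\gamma_\sigma wL^j\,\theta^{-1}c_pI_j(U)\,\mathcal H^{d-1}(\operatorname{supp}s_i)+o(1).$$
The sum over $i$ tends to at most the surface term in the statement.

*Elsewhere.* Here
$$|\nabla_\sigma f_\sigma|\le|e_\sigma|+C\lambda_\sigma\sigma^{\varepsilon/2}\sum_i1_{N_i}=o(\lambda_\sigma),$$
so $p(s)\le(1+o(1))s$ applies. The second summand has weighted squared norm $O(\gamma_\sigma\sigma^{1+\varepsilon}L)=o(1)$. The contribution is therefore at most $\mu\int|\nabla f|^2+o(1)$.

It remains to treat the sum in (1). Since $\sigma_k\ge\sigma$, we have $\|\nabla_{\sigma_k}f_\sigma\|_{L_2}\le\|\nabla_\sigma f_\sigma\|_{L_2}$. By (H3), (8) and (10), the sum is at most
$$C\sigma\|\nabla_\sigma f_\sigma\|_{L_2}^2\le C\sigma\big(1+\|\Psi_\sigma\|_{L_2}^2+\sigma^{-2}|\Sigma_\sigma|\big)=O(L^{-1/4}).\qquad∎$$

*Proof of Theorem 1.1, part 2).* The upper $\Gamma$-limit is lower semicontinuous in $L_q$, and we may let $\varepsilon\to0$ in Proposition 4.2. In view of part 1), it suffices to approximate each $f$ of finite energy in $L_q$ by polyhedral functions $f_m$ with
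$$\limsup_m\Big(\mu\int|\nabla f_m|^2+\tau\mathcal H^{d-1}(\overline{J_{f_m}})\Big)\le MS_{\mu,\tau}(f).$$
After truncating, and contracting towards an interior point of the convex set $\Omega$, we may assume that $f\in SBV$ is bounded and compactly supported in $\Omega$.

Let $\mu<\infty$. By Cortesani and Toader [20, Theorem 3.1], there are uniformly bounded $f_m\to f$ in $L_1(\Omega)$ with the following properties:

- $\nabla f_m\to\nabla f$ in $L_2$;
- $\overline{J_{f_m}}$ is the intersection of $\Omega$ with finitely many $(d-1)$-simplices, and $f_m$ is of class $W^{1,\infty}$ off this set;
- $\limsup\mathcal H^{d-1}(\overline{J_{f_m}}\cap\overline O)\le\mathcal H^{d-1}(J_f)$ for every open $O\Subset\Omega$.

Multiplying by a fixed cutoff, equal to $1$ near $\operatorname{supp}f$, gives the required functions.

Let $\mu=\infty$. Then $|Df|$ is concentrated on $J_f$. By the coarea formula, for almost every $c\in(0,1)$ the jump set of $\delta\lfloor f/\delta+c\rfloor$ lies in $J_f$ up to a null set. We may thus assume that $f$ takes finitely many values. By Braides, Conti and Garroni [21, Section 2], there are $f_m\to f$ in $L_1(\Omega)$, with values in the same finite set and polyhedral jump sets, such that $\mathcal H^{d-1}(J_{f_m})\to\mathcal H^{d-1}(J_f)$.

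Multiply $f_m$ by the indicator of a convex polytope $P_m$ with $\operatorname{supp}f\Subset P_m\Subset\Omega$. By Fubini's theorem, $P_m$ can be chosen among the dilates of one polytope so that $\mathcal H^{d-1}(\partial P_m\cap\{f_m\ne0\})\to0$. ∎

## 5 Application to computerized tomography

### 5.1 Convergence of the reconstructions

Only boundedness of $\mathscr A$ is used below. The result therefore covers complete, limited-angle and finitely sampled Radon data.

*Proof of Theorem 1.2.* Weak convergence in $L_2(\Omega)$ implies pointwise convergence of the smoothed gradients. By Fatou's lemma, $\mathscr T_\sigma$ is weakly lower semicontinuous. It is also coercive, so it has a minimizer.

Comparison with the zero image shows that $(f_\sigma)$ is bounded in $L_2$. Let $f$ be the weak limit of a subsequence. Take any $\tilde f\in L_2(\Omega)$ and its recovery sequence $\tilde f_\sigma$ from Theorem 1.1 with $q=2$. Then
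$$\mathscr T_0(f)\le\liminf\mathscr T_\sigma(f_\sigma)\le\limsup\mathscr T_\sigma(f_\sigma)\le\lim\mathscr T_\sigma(\tilde f_\sigma)=\mathscr T_0(\tilde f).$$
So $f$ minimizes $\mathscr T_0$, and the choice $\tilde f=f$ shows that the values converge.

Each of the three terms of $\mathscr T_\sigma$ satisfies its own lower bound, so each converges separately. Convergence of the norms gives $f_\sigma\to f$ strongly. We also obtain $\mathscr R_\sigma(f_\sigma)\to MS_{\mu,\tau}(f)$.

Suppose that part 2) fails for a finite $q$. Then $\|f_\sigma\|_{L_q}\le\sigma^{1/q-a}$ along a further subsequence, for some $a\in(0,\frac12)$. Proposition 3.2 gives
$$MS_{\mu,\tau}(f)\ge MS_{\mu,\tau'}(f),\qquad\tau'=\beta c_p\tau_j(a+b,b).$$
But $\tau'>\tau$ by Theorem 2.1, part 3), which contradicts $\mathcal H^{d-1}(J_f)>0$. The case $q=\infty$ follows by letting $q\to\infty$, since $\Omega$ is bounded. ∎

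### 5.2 Examples and discussion

Take $q=2$ and $b=\frac12$, so that $M=1$. With $\kappa=\sqrt2\sin\phi$, equation (2) becomes $2\phi+\sin2\phi=\pi/2$. Hence $2\phi=\pi/2-D_0$, where $D_0=0.7390\ldots$ is the fixed point of the cosine. The two Perona–Malik energies have the $\Gamma$-limits
$$\frac1{\sigma\sqrt L}\int\Big(1-e^{-\sigma\sqrt L|\nabla_\sigma f|^2}\Big)dx\ \longrightarrow\ \int|\nabla f|^2+\frac4\pi\sqrt{1-\sin D_0}\;\mathcal H^{d-1}(J_f),$$
$$\frac1{\sigma L^{3/2}}\int\log\big(1+\sigma L^{3/2}|\nabla_\sigma f|^2\big)dx\ \longrightarrow\ \int|\nabla f|^2+2\tau_1(1,\tfrac12)\,\mathcal H^{d-1}(J_f).$$
The surface tensions are $0.7274\ldots$ and $0.5713\ldots$. A clean step corresponds to $V=\frac12(1-\operatorname{Re}z^2)_+$ and costs $2$ and $4/3$, respectively. The oscillating edge saves more than half of the energy.

The model NID 1 of [1] uses $p(s)=\sum_k\gamma_k\lambda_k^2\log(1+s/\lambda_k^2)$, which we normalize by $\sum_k\gamma_k=1$. Keep the thresholds fixed and multiply the penalty by $\beta/(\sigma L^{3/2})$. The limit is the Potts functional with surface tension
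$$2\beta\,\tau_1(\tfrac32,1)\sum_k\gamma_k\lambda_k^2 .$$
All the thresholds merge into one number. Adding terms tuned to the expected edge magnitudes, as in (H3), does not change it.

These results concern global minimizers and almost-minimizers of the continuum functional. They do not describe the gradient descent iterates, a fixed pixel grid, or the adaptive functional of [1], which contains an unsmoothed total-variation term. We have also not treated widths of different orders. Whether such widths can preserve a prior on edge magnitudes is left open.

## Appendix A. Proof of Theorem 2.1

Put
$$h=\sqrt{R^2-\kappa^2},\qquad\ell=\frac{2\kappa}\pi,\qquad\omega(t)=\sqrt{t^2+h^2},\qquad E=\{x\in\mathbb R:|x|\ge\ell\}.$$

### A.1 The extremal function

On the open first quadrant $Q$ define, with principal branches,
$$\varrho(r)=\sqrt{r^2-h^2},\qquad Z(r)=\frac2\pi\varrho(r)\arctan\frac\kappa r=\frac{\varrho(r)}{i\pi}\log\frac{r+i\kappa}{r-i\kappa}.$$
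Note that $\varrho(Q)\subset Q$. The boundary values are as follows.

| Boundary point | $Z$ | $\varrho$ |
|---|---|---|
| $r\in(0,h)$ | $\frac{2i}\pi\sqrt{h^2-r^2}\arctan\frac\kappa r$ | $i\sqrt{h^2-r^2}$ |
| $r\in(h,\infty)$ | $\frac2\pi\sqrt{r^2-h^2}\arctan\frac\kappa r$ | $\sqrt{r^2-h^2}$ |
| $r=it,\ t>\kappa$ | $\frac2\pi\omega(t)\operatorname{artanh}\frac\kappa t$ | $i\omega(t)$ |
| $r=it,\ 0<t<\kappa$ | $\omega(t)\big(\frac2\pi\operatorname{artanh}\frac t\kappa+i\big)$ | $i\omega(t)$ |

As the parameter increases, the first row runs monotonically from $ih$ to $0$, the second from $0$ to $\ell$, and the third from $\infty$ to $\ell$. For the second and third rows, write the value as a constant times the product of $\sqrt{1-h^2/r^2}$ and $r\arctan(\kappa/r)$, respectively of $\sqrt{1+h^2/t^2}$ and $t\operatorname{artanh}(\kappa/t)$. The fourth row is the graph of a function $Y:(0,\infty)\to(h,R)$ that increases from $h$ to $R$.

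As $r\to i\kappa$, we have $\operatorname{Re}Z\to+\infty$ while $\operatorname{Im}Z$ stays bounded. As $r\to\infty$, we have $Z=\ell-c_0r^{-2}+O(r^{-4})$ with $c_0>0$. So $\operatorname{Im}Z$ is bounded, and it is positive by the maximum principle.

The function $1/(Z+i)$ is therefore holomorphic, continuous on the closure of $Q$ in the sphere, and injective on the boundary. By the argument principle, $Z$ maps $Q$ conformally onto the part in the first quadrant of
$$D=\{x+iy:|y|<Y(|x|)\},\qquad Y(0):=h .$$

Define a harmonic function $U$ on $Z(Q)$ by
$$U_x-iU_y=-\varrho\circ Z^{-1}.$$
Then $U_x<0<U_y$. The gradient is bounded away from $\ell$ and is $O(|z-\ell|^{-1/2})$ near $\ell$, so $U$ is continuous up to the boundary. The table gives:

- $U_x=0$ on $(0,ih)$ and on $(\ell,\infty)$;
- $U_y=0$ on $(0,\ell)$;
- $\nabla U=(0,y)$ on the graph of $Y$.

Normalize $U=0$ on $[\ell,\infty)$. On the graph, $U-y^2/2$ is constant. As $x\to\infty$ we have $U_y\to R$ uniformly and $Y\to R$. The constant is thus $R^2-R^2/2=M$.

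Extend $U$ evenly in $x$ and $y$, and by $M+y^2/2$ outside $D$. By reflection, $U$ is harmonic on $D\setminus E$. It is $C^1$ across $\partial D$, nonnegative, and zero on $E$. Hence it is subharmonic on $\mathbb C$.

On $(0,ih)$ the table shows that $U_y\ge y$, so $U(iy)\le M+y^2/2$ there. Since $U$ is nonincreasing in $|x|$, we conclude that $U\in\mathcal S_M$, with $\max_{\mathbb R}U=U(0)$ and $I_0(U)=2\ell=\tau_0$.

Integrating $U_y$ along $(0,ih)$, by parts, gives
$$U(0)=M-\frac{h^2}2+\frac2\pi\int_0^hr\arctan\frac\kappa r\,dr=\frac1\pi\Big(R^2\arcsin\frac\kappa R+\kappa h\Big).$$
This equals $b$ by (2). Part 1) is proved, except for the value of $I_1(U)$, which is computed in A.4.

### A.2 The bound for $I_0$

Let $V\in\mathcal S_M$. Suppose first that the support of $V|_{\mathbb R}$ lies in a finite union $S$ of disjoint nondegenerate intervals $[\alpha_i,\beta_i]$ of total length $2\ell$. We show that $V\le b$ on $\mathbb R$. Define
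$$F(z)=\prod_i\frac{z-\beta_i}{z-\alpha_i},\qquad\Phi=\ell\,\frac{1+F}{1-F}.$$
For $y>0$, the argument of $F$ is the total angle subtended by $S$, which lies in $(0,\pi)$. Thus the real rational function $\Phi$ preserves the upper half-plane. Also $F=1-2\ell/z+O(z^{-2})$, so $\Phi=z+O(1)$ at infinity. Consequently
$$\Phi(z)=z+c+\sum_i\frac{m_i}{x_i-z},\qquad c,x_i\in\mathbb R,\quad m_i>0,$$
and in particular $|\operatorname{Im}\Phi(z)|\ge|y|$.

On $\mathbb R$, the function $F$ is negative exactly in the interior of $S$. Therefore $\Phi(z)\in E\cup\{\infty\}$ only at real points outside that interior, and at such points $V=0$.

Consider $W=(V-U\circ\Phi)_+$, set equal to zero at the poles of $\Phi$. It is continuous, because $0\le W\le V$ and $V$ vanishes at the poles. There are three cases at the other points.

- Where $\Phi\in D\setminus E$, the function $U\circ\Phi$ is harmonic, so $W$ is subharmonic.
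- Where $\Phi\in E$, we have $V=0$, so $W=0$.
- Where $\Phi\notin D$, we have $U\circ\Phi=M+\frac12(\operatorname{Im}\Phi)^2\ge V$, so $W=0$.

Thus $W$ is subharmonic on $\mathbb C$. It vanishes for $|y|\ge R$ and is bounded by $M+R^2/2$. By Liouville's theorem, $W=0$. On $\mathbb R$ this gives $V\le U\circ\Phi\le b$.

Now suppose $I_0(V)<\tau_0(M,b)$. The compact support can be covered by a set $S$ as above whose length is $\tau_0(M,b')$ for some $b'<b$. The preceding argument, applied with $b'$, gives $\max_{\mathbb R}V\le b'<b$. This proves part 2) for $j=0$.

### A.3 The bound for $I_1$

Put
$$\Theta=\int_{-\kappa}^\kappa\omega(t)\,dt=\kappa R+h^2\operatorname{artanh}\frac\kappa R,\qquad c=\frac h\Theta .$$
We prove that every $V\in\mathcal S_M$ satisfies
$$V(0)-b\le c\,\big(I_1(V)-I_1(U)\big).\tag{11}$$
After translating the maximum of $V$ to the origin, this gives $I_1(V)\ge I_1(U)$ whenever $\max_{\mathbb R}V\ge b$.

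Averaging over reflections, we may assume that $V$ is even in $x$ and $y$. The function $W=V-U$ is bounded and subharmonic on $D\setminus E$. It is nonpositive on $\partial D$ and nonnegative on $E$.

*Transfer to a half-plane.* Extend $W\circ Z$ evenly in $\operatorname{Im}r$ to the right half-plane $\Pi$, and call the result $\widetilde W$. By reflection across $(0,h)$ and $(h,\infty)$, it is bounded and subharmonic; the point $h$ is removable. With the measure $d\xi=2Z'(s)\,ds$ on $(h,\infty)$, we have
$$\widetilde W(h)=W(0),\qquad\int\widetilde W\,d\xi=\int_{-\ell}^\ell W\,dx .$$

Let $\mathcal G(r,s)=\frac1{2\pi}\log\big|\frac{r+\bar s}{r-s}\big|$ be the Green function of $\Pi$. Set
$$P=\mathcal G(\cdot,h)-c\int\mathcal G(\cdot,s)\,d\xi(s).$$
Let $\nu(t)$ be the inward normal derivative of $P$ at $it$. Equivalently, $\nu$ is the Poisson kernel at $h$ minus $c$ times the $\xi$-integral of the Poisson kernel.

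The Riesz decomposition writes $\widetilde W$ as the Poisson integral of its boundary values minus the Green potential of a measure $\mathfrak m\ge0$. Evaluating it at $h$ and integrating it against $\xi$ gives
$$W(0)-c\int_{-\ell}^\ell W\,dx=\int_{\mathbb R}\widetilde W(it)\,\nu(t)\,dt-\int_\Pi P\,d\mathfrak m .\tag{12}$$

*The sign of $P$.* Let $\tilde y$ be the even extension of $\operatorname{Im}Z$ to $\Pi$. It is bounded and harmonic off $[h,\infty)$. On $(h,\infty)$ it vanishes and has one-sided normal derivatives $Z'$, so its Riesz measure is $\xi$. Its boundary values are $\omega(t)1_{|t|<\kappa}$. Its Riesz decomposition therefore gives
$$P(r)=\mathcal G(r,h)-\frac c\pi\int_{-\kappa}^\kappa\frac{\operatorname{Re}r}{|r-is|^2}\,\omega(s)\,ds+c\,\tilde y(r).\tag{13}$$
For real $r>h$,
$$P(r)\ge\frac1{2\pi}\log\frac{r+h}{r-h}-\frac{c\Theta}{\pi r}\ge\frac h{\pi r}-\frac h{\pi r}=0 .$$
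Off $[h,\infty)$, the function $P$ is harmonic and bounded below. It vanishes on the imaginary axis and tends to $+\infty$ at $h$. The maximum principle gives $P\ge0$ on $\Pi$, and hence $\nu\ge0$.

*The size of $\nu$.* For $|t|>\kappa$, differentiating (13) gives
$$\nu(t)=\frac h{\pi(h^2+t^2)}-\frac c\pi\int_{-\kappa}^\kappa\frac{\omega(s)\,ds}{(t-s)^2}+c\,|Z'(i|t|)|.$$
Since $\omega$ is even, convexity shows that the integral is at least $\Theta/t^2$. As $c\Theta=h$, it follows that $\nu(t)\le c|Z'(i|t|)|$.

Finally, $\widetilde W(it)\le0$ for $|t|<\kappa$, and $\widetilde W(it)\ge0$ for $|t|>\kappa$. The right side of (12) is thus at most
$$2c\int_\kappa^\infty\widetilde W(it)\,|Z'(it)|\,dt=c\int_EW\,dx .$$
This proves (11).

### A.4 The constants

Fix $M$, and write $I(b)=I_1(U_{M,b})$. Apply (11) to $V=U_{M,b'}$, and then exchange $b$ and $b'$. The difference quotient of $I$ lies between the values of the continuous function $\Theta/h$ at $b$ and at $b'$. Therefore $I'(b)=\Theta/h$.

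By (2), $db/d\kappa=2h/\pi$, so $dI/d\kappa=2\Theta/\pi$. Moreover $0\le I(b)\le2\ell b\to0$ as $\kappa\to0$. Integration gives $I(b)=\tau_1(M,b)$, which completes parts 1) and 2).

The functions $\tau_j$ are smooth on $\{0<b<M\}$ by (2) and (3). For fixed $b$, equation (2) shows that $\kappa$, and hence $\tau_0$, decreases strictly with $M$. The function $\tau_1$ is homogeneous of degree $3/2$ in $(M,b)$. Using $\tau_1\le2\ell b$ and $\Theta/h>2\kappa$, Euler's identity gives
$$M\,\partial_M\tau_1=\frac32\tau_1-b\,\frac\Theta h<\Big(\frac6\pi-2\Big)\kappa b<0 .\qquad∎$$

## Appendix B. Proof of Lemma 4.1

We use the standard $\bar\partial$ method to pass from a subharmonic function to an entire one. Put
$$\phi(z)=U(\theta z)-b-\varepsilon-\varepsilon\operatorname{Re}z^2 .$$
This function is subharmonic, even in $y$, and satisfies
$$\phi(0)=0,\qquad\phi(x+iy)\le a-\varepsilon+\big(\tfrac12-\varepsilon\big)y^2-\varepsilon x^2 .\tag{14}$$
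All terms $o(1)$ below are uniform in $z$ as $L\to\infty$. By Theorem 2.1, part 1),
$$|\phi(z')-\phi(z)|\le o(1)(1+|z|^2)\qquad\text{whenever }|z-z'|\le L^{-1/4}.\tag{15}$$

*An entire function.* Hörmander's theorem [22, Theorem 4.4.2] states that for every subharmonic $\psi$ on $\mathbb C$, the equation $\bar\partial u=v$ has a solution with
$$\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|v|^2e^{-\psi},$$
provided the right side is finite.

Take $\psi=L\phi+\log|z|^2$ and $v=\bar\partial\chi$. Here $\chi$ is a smooth cutoff, equal to $1$ for $|z|\le1/(2L)$ and to $0$ for $|z|\ge1/L$, with $|\nabla\chi|\le CL$. The right side is at most $e^{o(L)}$. The solution $u$ is holomorphic near $0$, and the singular weight forces $u(0)=0$. Thus $F=\chi-u$ is entire, and
$$F(0)=1,\qquad\int|F|^2e^{-L\phi}(1+|z|^2)^{-3}\le e^{o(L)}.$$

Let $\Psi(z)=F(z)\overline{F(\bar z)}$. This function is entire and nonnegative on $\mathbb R$, with $\Psi(0)=1$. The submean inequality on discs of radius $1/L$, together with (15), yields
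$$|\Psi(z)|\le\exp\Big(L\big[\phi(z)+o(1)(1+|z|^2)\big]\Big).\tag{16}$$

*Normalization.* By (16) and Cauchy's estimate, $|\Psi'|\le e^{o(L)}$ for $|z|\le1/L$. Hence $\Psi\ge\frac12$ on an interval of length $e^{-o(L)}$, and $\int_{\mathbb R}\Psi\ge e^{-o(L)}$.

Divide $\Psi$ by its integral, and then average its real translates over a centred interval of length $L^{-1/4}$. We keep the name $\Psi$. By (15), the bound (16) persists. Now $\Psi$ is a probability density on $\mathbb R$, and $\Psi\le L^{1/4}$ there.

*Deconvolution.* Define the real function
$$\zeta(x)=\int_{\mathbb R}\Psi(x+iy)\,G_{1/\sqrt L}(y)\,dy .$$
By (14) and (16), the integral converges absolutely and
$$|\zeta(x)|\le\exp\Big(L\big[a-\varepsilon-\varepsilon x^2+o(1)(1+x^2)\big]\Big).\tag{17}$$
A contour shift shows that the Fourier transform of $\Psi(\cdot+iy)$ is $e^{-y\xi}\widehat\Psi(\xi)$. Therefore $\widehat\zeta=e^{\xi^2/2L}\widehat\Psi$. This means that $G_{1/\sqrt L}*\zeta=\Psi$ and $\int\zeta=1$.

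Finally, put
$$\eta_\sigma(t)=\int_{-\infty}^{t/w}\zeta(x)\,dx-1_{t>0},\qquad\text{so that}\qquad\Psi_\sigma(t)=w^{-1}\Psi(t/w).$$
Since $\int\zeta=1$, the value $\eta_\sigma(t)$ is, up to sign, a tail integral of $\zeta$. With $x=t/w$ we have $Lx^2=t^2/\sigma^2$, so (17) gives (7).

The first bound in (8) follows from (16) on the real axis and from $w^{-1}\sigma^b=\lambda_\sigma e^{o(L)}$. The second follows from $\Psi\le L^{1/4}$. ∎
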